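# A Short Proof of the Error Bounds for Single-Pass Tucker Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A low-rank Tucker approximation of a tensor can be recovered from Gaussian sketches collected in one pass, with an expected squared error controlled by the tail energies of the unfoldings. The existing proof separates a compression error from a core error, expands the core error of an order-$N$ tensor into $2^N-1$ terms, and imports the error bound for the randomized SVD. We replace all of this by three substitutions into one elementary identity for a Gaussian oblique projection. The proof is self-contained and treats the one-pass and two-pass algorithms together. It gives the original constants under the original hypotheses, and lets each mode have its own constants.

## 1 Introduction

### 1.1 Motivation

The algorithm of [1] compresses a tensor that can be read only once. It finds a subspace for each mode from a sketch of the corresponding unfolding, and it estimates the core from one further sketch. Let $k$ and $s>2k$ be the sizes of these two kinds of sketches. The main theorem [1, Theorem 3.1] shows that giving up a second pass multiplies the error bound by only $1+k/(s-k-1)$. This factor is paid once, although the core is sketched in all $N$ modes.

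We give a short proof that explains why. The algorithm applies one random oblique projection in each mode, and the condition $s>2k$ makes each projection *nonexpansive in mean square*. The earlier modes therefore cannot amplify the residual of a later mode, and a two-line recursion adds up the squared errors. The recursion, the nonexpansiveness and the bound on each residual all come from the same identity, Lemma 2.1. The complete proof is in Appendices A.1 and B. It uses only linear algebra and basic properties of Gaussian vectors.

### 1.2 Review of Previous Work

We begin with the matrix results behind our lemma and then turn to tensors. None of the results below is assumed in the proof.

**Sketched Least Squares and Low-Rank Matrix Approximation** The bound for a single unfolding is due to Halko, Martinsson and Tropp [8, Theorem 10.5]. We rederive it by reducing low-rank approximation to sketched regression, an idea of Sarlós [11] and of Clarkson and Woodruff [5]. Tropp, Yurtsever, Udell and Cevher [14] proved the one-pass bound for matrices. The mean and the exact mean squared residual of Gaussian sketched regression are known; see [2, 14] and [7, Theorem 2.1]. Lemma 2.1 packages these two facts as one identity, and we claim no novelty for its content. Its proof uses the negative second moment identity, as in [13].

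**Two-Pass Tucker Approximation** For orthogonal projections, the squared error is at most the sum of the squared errors of the individual modes. This is the classical argument for the truncated higher-order SVD [6, 15]. Combined with [8], it gives the two-pass bound [1, 10, 12].

**One-Pass Tucker Approximation** The proof in [1] first shows that the compression error is orthogonal to the core error. It bounds the former by an orthogonal telescoping sum (Lemma B.1). It expands the latter over the nonempty subsets of the modes (Lemma C.1), and reassembles the terms through a second orthogonal decomposition (Lemma C.2). Two Gaussian estimates are quoted from [8] (Lemmas E.1 and E.2). Sun, Guo, Luo, Tropp and Udell [12] follow the same plan with sketch sizes that depend on the mode.

The closest precedent for our approach is the work of Bucci and Robol [3]. They write the same approximation as a product of oblique projections and analyze it one mode at a time, and we adopt this viewpoint. Their recursion uses the triangle inequality and spectral norms. It applies to general test matrices, but the resulting bound grows exponentially with $N$ [3, Theorem 5.5]. Related telescoping arguments, with Gaussian expectations taken term by term, are used for tensor trains [9] and tree tensor networks [4]. Our contribution is the mean-square recursion (A.3), which reaches the constants of [1, 12] without any analysis of the core error.

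## 2 Methodology

We recall the algorithms of [1], allowing mode-dependent sketch sizes as in [12], and then state the identity that drives the proof.

### 2.1 Notation

Fix $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$. Write $[N]=\{1,\dots,N\}$ and $I_{(-n)}=\prod_{j\ne n}I_j$. The mode-$n$ unfolding $\mathbf X^{(n)}\in\mathbb R^{I_n\times I_{(-n)}}$ has the same Frobenius norm as $\mathcal X$. Its *tail energies* are

$$
(\tau_\rho^{(n)})^2=\sum_{j>\rho}\sigma_j^2(\mathbf X^{(n)}),
$$

where the singular values are in decreasing order. The mode product $\mathcal X\times_n\mathbf U$ is the tensor whose mode-$n$ unfolding is $\mathbf U\mathbf X^{(n)}$.

A square matrix with subscript $n$ always acts on mode $n$, and we abbreviate $\mathcal X\times_n\mathbf U_n$ to $\mathbf U_n\mathcal X$. Matrices acting on different modes commute. For an orthogonal projection $\mathbf P$, put $\mathbf P^\perp=\mathbf I-\mathbf P$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

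### 2.2 Sketching

For $n\in[N]$, let $\mathbf\Omega_n\in\mathbb R^{I_{(-n)}\times k_n}$ and $\mathbf\Phi_n\in\mathbb R^{s_n\times I_n}$ be mutually independent standard Gaussian matrices, with $k_n\le I_n$. The sketches are

$$
\mathbf G_n=\mathbf X^{(n)}\mathbf\Omega_n,\qquad
\mathcal Z=\mathcal X\times_1\mathbf\Phi_1\cdots\times_N\mathbf\Phi_N .
$$

Let $\mathbf Q_n\in\mathbb R^{I_n\times k_n}$ be the orthonormal factor in a QR factorization of $\mathbf G_n$. We use only that $\mathbf Q_n$ is computed from $\mathbf G_n$, has orthonormal columns, and has a range containing that of $\mathbf G_n$. In particular, $\mathbf G_n$ may be rank deficient.

### 2.3 Low-Rank Approximation

Define an orthogonal and an oblique projection onto the range of $\mathbf Q_n$:

$$
\mathbf P_n=\mathbf Q_n\mathbf Q_n^\top,\qquad
\mathbf M_n=\mathbf Q_n(\mathbf\Phi_n\mathbf Q_n)^\dagger\mathbf\Phi_n .
$$

The one-pass algorithm [1, Algorithm 3] multiplies $\mathcal Z$ in each mode by $(\mathbf\Phi_n\mathbf Q_n)^\dagger$ and then by $\mathbf Q_n$. The two-pass algorithm [1, Algorithm 7] multiplies $\mathcal X$ in each mode by $\mathbf P_n$. Their outputs are therefore, respectively,

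$$
\hat{\mathcal X}_1=\mathbf M_N\cdots\mathbf M_1\mathcal X,\qquad
\hat{\mathcal X}_2=\mathbf P_N\cdots\mathbf P_1\mathcal X. \tag{2.1}
$$

The following lemma describes a single oblique projection. It allows the target $\mathbf A$ to differ from the input $\mathbf B$, which is what lets us iterate it.

**Lemma 2.1.** *Let $\mathbf Q\in\mathbb R^{m\times k}$ have orthonormal columns, and let $\mathbf\Phi\in\mathbb R^{s\times m}$ be standard Gaussian with $s\ge k+2$. Put $\mathbf P=\mathbf Q\mathbf Q^\top$, $\mathbf M=\mathbf Q(\mathbf\Phi\mathbf Q)^\dagger\mathbf\Phi$ and $\delta=k/(s-k-1)$. Then, for all fixed $\mathbf A,\mathbf B\in\mathbb R^{m\times p}$,*

$$
\mathbb E\|\mathbf A-\mathbf M\mathbf B\|_F^2
=\|\mathbf P(\mathbf A-\mathbf B)\|_F^2+\|\mathbf P^\perp\mathbf A\|_F^2+\delta\,\|\mathbf P^\perp\mathbf B\|_F^2. \tag{2.2}
$$

*The identity also holds with $(\mathbf M,\delta)$ replaced by $(\mathbf P,0)$.*

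The proof is in Appendix B. By unfolding, the lemma applies equally to tensors, with the projections acting on any one mode.

## 3 Main Theorem

Assume $k_n\ge3$, so that the minimum below is over a nonempty set of integers, and define

$$
\beta_n=\min_{1\le\rho<k_n-1}\Big(1+\frac{\rho}{k_n-\rho-1}\Big)(\tau_\rho^{(n)})^2 .
$$

**Theorem 3.1.** *The two-pass approximation satisfies*

$$
\mathbb E\|\mathcal X-\hat{\mathcal X}_2\|_F^2\le\sum_{n=1}^N\beta_n. \tag{3.1}
$$

*If $s_n>2k_n$ for all $n\in[N]$, then the one-pass approximation satisfies*

$$
\mathbb E\|\mathcal X-\hat{\mathcal X}_1\|_F^2\le\sum_{n=1}^N(1+\delta_n)\,\beta_n,
\qquad \delta_n=\frac{k_n}{s_n-k_n-1}. \tag{3.2}
$$

To recover [1, Theorem 3.1], take $k_n=k$ and $s_n=s$. Every $\delta_n$ then equals $k/(s-k-1)$, and a sum of minima is at most the minimum of the sums:

$$
\sum_{n=1}^N\beta_n\le\min_{1\le\rho<k-1}\sum_{n=1}^N\Big(1+\frac{\rho}{k-\rho-1}\Big)(\tau_\rho^{(n)})^2 .
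$$

Replacing each $\delta_n$ by $\max_j\delta_j$ in (3.2) gives the bound of [12] for unequal sketch sizes.

The fixed-rank guarantee [1, Corollary 3.2] follows as it does there. Let $[\![\cdot]\!]_{\mathbf r}$ denote a best approximation of Tucker rank at most $\mathbf r$.

**Corollary 3.2.** *Let $\varepsilon_2^2$ and $\varepsilon_1^2$ be the right-hand sides of (3.1) and (3.2), respectively, with $\varepsilon_i\ge0$. Under the corresponding hypotheses,*

$$
\mathbb E\|\mathcal X-[\![\hat{\mathcal X}_i]\!]_{\mathbf r}\|_F\le2\varepsilon_i+\|\mathcal X-[\![\mathcal X]\!]_{\mathbf r}\|_F,\qquad i=1,2.
$$

## 4 Conclusion

Both error bounds follow from the identity (2.2). Taking $\mathbf A=\mathbf B$ bounds the residual of one mode. Taking $\mathbf A=\mathbf 0$ shows that the other modes do not amplify this residual. Taking $\mathbf A$ to be the data and $\mathbf B$ the current approximation adds up the errors. The factor $1+\delta_n$ multiplies only the residual of mode $n$, which is why the cost of using a single pass does not compound with the order of the tensor.

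## References

[1] Anonymous. A sketching-based single-pass tensor compression algorithm. Manuscript submitted to the 32nd Conference on Neural Information Processing Systems, 2018.

[2] Burak Bartan and Mert Pilanci. Distributed sketching methods for privacy preserving regression. Preprint, 2020.

[3] Alberto Bucci and Leonardo Robol. A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format. *arXiv:2309.02877*, 2023.

[4] Alberto Bucci and Gianfranco Verzella. Randomized algorithms for streaming low-rank approximation in tree tensor network format. *arXiv:2412.06111*, 2024.

[5] Kenneth L. Clarkson and David P. Woodruff. Numerical linear algebra in the streaming model. In *ACM Symposium on Theory of Computing*, pages 205–214, 2009.

[6] Lieven De Lathauwer, Bart De Moor, and Joos Vandewalle. A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications*, 21(4):1253–1278, 2000.

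[7] Ethan N. Epperly and Robert J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. *arXiv:2605.19096*, 2026.

[8] Nathan Halko, Per-Gunnar Martinsson, and Joel A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

[9] Daniel Kressner, Bart Vandereycken, and Rik Voorhaar. Streaming tensor train approximation. *SIAM Journal on Scientific Computing*, 45(5), 2023.

[10] Rachel Minster, Arvind K. Saibaba, and Misha E. Kilmer. Randomized algorithms for low-rank tensor decompositions in the Tucker format. *SIAM Journal on Mathematics of Data Science*, 2(1):189–215, 2020.

[11] Tamás Sarlós. Improved approximation algorithms for large matrices via random projections. In *IEEE Symposium on Foundations of Computer Science*, pages 143–152, 2006.

[12] Yiming Sun, Yang Guo, Charlene Luo, Joel Tropp, and Madeleine Udell. Low-rank Tucker approximation of a tensor from streaming data. *SIAM Journal on Mathematics of Data Science*, 2(4):1123–1150, 2020. arXiv:1904.10951.

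[13] Terence Tao and Van Vu, with an appendix by Manjunath Krishnapur. Random matrices: Universality of ESDs and the circular law. *Annals of Probability*, 38(5):2023–2065, 2010.

[14] Joel A. Tropp, Alp Yurtsever, Madeleine Udell, and Volkan Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications*, 38(4):1454–1485, 2017.

[15] Nick Vannieuwenhoven, Raf Vandebril, and Karl Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM Journal on Scientific Computing*, 34(2):A1027–A1052, 2012.

## Appendix A Proof for Main Results

### A.1 Proof for Theorem 3.1

**The residual of one mode.** Let $\rho$ attain the minimum defining $\beta_n$. We may take $\rho\le I_{(-n)}$, since the tail energy is already zero at $I_{(-n)}$. Apply Lemma 2.1 with $\mathbf A=\mathbf B=(\mathbf X^{(n)})^\top$, with $\mathbf\Phi=\mathbf\Omega_n^\top$, and with $\rho$ leading right singular vectors of $\mathbf X^{(n)}$ as the columns of $\mathbf Q$. The matrix $(\mathbf M\mathbf A)^\top=\mathbf G_n(\mathbf Q^\top\mathbf\Omega_n)^\dagger\mathbf Q^\top$ is annihilated by $\mathbf P_n^\perp$, so $\mathbf P_n^\perp\mathbf X^{(n)}=\mathbf P_n^\perp(\mathbf A-\mathbf M\mathbf A)^\top$. Hence

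$$
\mathbb E\|\mathbf P_n^\perp\mathcal X\|_F^2
\le\mathbb E\|\mathbf A-\mathbf M\mathbf A\|_F^2
=\Big(1+\frac{\rho}{k_n-\rho-1}\Big)(\tau_\rho^{(n)})^2=\beta_n. \tag{A.1}
$$

**No amplification.** Now condition on $\mathbf\Omega_1,\dots,\mathbf\Omega_N$, so that the $\mathbf P_j$ are fixed and the $\mathbf M_j$ are independent. The hypothesis $s_j>2k_j$ gives $\delta_j\le1$. Thus, for any fixed tensor $\mathcal T$, Lemma 2.1 with $\mathbf A=\mathbf 0$ yields

$$
\mathbb E\|\mathbf M_j\mathcal T\|_F^2=\|\mathbf P_j\mathcal T\|_F^2+\delta_j\|\mathbf P_j^\perp\mathcal T\|_F^2\le\|\mathcal T\|_F^2 .
$$

Put $\mathcal Y_0=\mathcal X$ and $\mathcal Y_n=\mathbf M_n\mathcal Y_{n-1}$. Different modes commute, so averaging over $\mathbf M_{n-1},\dots,\mathbf M_1$ in turn gives

$$
\mathbb E\|\mathbf P_n^\perp\mathcal Y_{n-1}\|_F^2
=\mathbb E\|\mathbf M_{n-1}\cdots\mathbf M_1\mathbf P_n^\perp\mathcal X\|_F^2
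\le\|\mathbf P_n^\perp\mathcal X\|_F^2. \tag{A.2}
$$

**The recursion.** Since $\mathcal Y_{n-1}$ is independent of $\mathbf\Phi_n$, we can apply Lemma 2.1 in mode $n$ with target $\mathcal X$ and input $\mathcal Y_{n-1}$. Together with (A.2), it gives

$$
\begin{aligned}
\mathbb E\|\mathcal X-\mathcal Y_n\|_F^2
&=\mathbb E\|\mathbf P_n(\mathcal X-\mathcal Y_{n-1})\|_F^2+\|\mathbf P_n^\perp\mathcal X\|_F^2+\delta_n\,\mathbb E\|\mathbf P_n^\perp\mathcal Y_{n-1}\|_F^2\\
&\le\mathbb E\|\mathcal X-\mathcal Y_{n-1}\|_F^2+(1+\delta_n)\|\mathbf P_n^\perp\mathcal X\|_F^2 .
\end{aligned}\tag{A.3}
$$

Sum over $n$, using $\mathcal Y_0=\mathcal X$ and $\mathcal Y_N=\hat{\mathcal X}_1$. Averaging over $\mathbf\Omega_1,\dots,\mathbf\Omega_N$ and applying (A.1) proves (3.2). The same lines with every $(\mathbf M_n,\delta_n)$ replaced by $(\mathbf P_n,0)$ prove (3.1), with no condition on $s_n$. $\square$

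### A.2 Proof for Corollary 3.2

This is the argument of [1, 14]. By the triangle inequality and the optimality of $[\![\hat{\mathcal X}_i]\!]_{\mathbf r}$,

$$
\|\mathcal X-[\![\hat{\mathcal X}_i]\!]_{\mathbf r}\|_F
\le\|\mathcal X-\hat{\mathcal X}_i\|_F+\|\hat{\mathcal X}_i-[\![\mathcal X]\!]_{\mathbf r}\|_F
\le2\|\mathcal X-\hat{\mathcal X}_i\|_F+\|\mathcal X-[\![\mathcal X]\!]_{\mathbf r}\|_F .
$$

Jensen's inequality and Theorem 3.1 give $\mathbb E\|\mathcal X-\hat{\mathcal X}_i\|_F\le\varepsilon_i$. $\square$

## Appendix B Proof for Lemma 2.1

Both sides of (2.2) are sums over columns, so it is enough to treat vectors $\mathbf a,\mathbf b$. The statement for $(\mathbf P,0)$ is the Pythagorean theorem:

$$
\|\mathbf a-\mathbf P\mathbf b\|^2=\|\mathbf P(\mathbf a-\mathbf b)\|^2+\|\mathbf P^\perp\mathbf a\|^2. \tag{B.1}
$$

Put $\mathbf H=\mathbf\Phi\mathbf Q$ and $\mathbf g=\mathbf\Phi\mathbf P^\perp\mathbf b$. Then $\mathbf H$ is an $s\times k$ standard Gaussian matrix and $\mathbf g\sim\mathcal N(\mathbf 0,\|\mathbf P^\perp\mathbf b\|^2\mathbf I)$. They are independent, because they are jointly Gaussian and $\mathbf Q^\top\mathbf P^\perp\mathbf b=\mathbf 0$. Since $\mathbf\Phi\mathbf b=\mathbf H\mathbf Q^\top\mathbf b+\mathbf g$ and $\mathbf H^\dagger\mathbf H=\mathbf I$ almost surely, we have $\mathbf M\mathbf b=\mathbf P\mathbf b+\mathbf Q\mathbf H^\dagger\mathbf g$. Averaging over $\mathbf g$ and then over $\mathbf H$ gives

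$$
\mathbb E\|\mathbf a-\mathbf M\mathbf b\|^2=\|\mathbf a-\mathbf P\mathbf b\|^2+\|\mathbf P^\perp\mathbf b\|^2\,\mathbb E\|\mathbf H^\dagger\|_F^2. \tag{B.2}
$$

It remains to show that $\mathbb E\|\mathbf H^\dagger\|_F^2=\delta$. Let $\mathbf u_j$ be the component of the $j$th column of $\mathbf H$ orthogonal to the other $k-1$ columns. The rows of $\mathbf H^\dagger$ lie in the range of $\mathbf H$, so $\mathbf H^\dagger\mathbf H=\mathbf I$ forces the $j$th row to be $\mathbf u_j^\top/\|\mathbf u_j\|^2$. Given the other columns, $\|\mathbf u_j\|^2$ is chi-squared with $d=s-k+1\ge3$ degrees of freedom. Therefore

$$
\mathbb E\|\mathbf H^\dagger\|_F^2=\sum_{j=1}^k\mathbb E\|\mathbf u_j\|^{-2}
=k\,\frac{\int_0^\infty t^{d/2-2}e^{-t/2}\,dt}{\int_0^\infty t^{d/2-1}e^{-t/2}\,dt}
=\frac{k}{d-2}=\delta,
$$

where the ratio is evaluated by one integration by parts. Substituting this and (B.1) into (B.2) proves (2.2). $\square$
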